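# An O(log k) min-cut max-flow theorem with the cuts chosen in advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Every connected undirected network with $n$ vertices, $m$ edges and arbitrary capacities has a list of $O(mn\log^2 n)$ cuts with the following property. For every $k\ge2$ and every $k$-commodity instance, whatever its terminals and demands, some listed cut has ratio within a factor of $O(\log k)$ of the maximum concurrent flow. For rational capacities, the list is computed from the network alone in deterministic polynomial time. The factor is optimal up to a constant. The best earlier factor we know of for a list of polynomial size is $O(\min\{k,\log n\})$. If the number of commodities is at most a given $k$, then $O(k^4m\log^2 n)$ cuts suffice.

## 1 Introduction

**Multicommodity flow.** A *network* is a connected undirected graph $G=(V,E)$ with $n\ge 2$ vertices, $m$ edges and positive capacities $c(e)$. In statements about running time the capacities are rational. An *instance* consists of $k$ commodities, the $i$-th of which has distinct terminals $s_i,t_i$ and a demand $D_i>0$. Its *maximum concurrent flow* is the largest multiple of the demands that can be shipped simultaneously. The *ratio* of a cut is its capacity divided by the demand it separates. Every ratio is an upper bound on the flow.

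Aumann and Rabani [3] and Linial, London, and Rabinovich [16] proved that some cut has ratio at most $O(\log k)$ times the flow. Their cut is obtained from the dual linear program of the instance, so it is known only after the commodities are. For one commodity more is true. The $n-1$ cuts of a Gomory–Hu tree [10] depend only on the network, and for every pair of terminals one of them is tight.

We ask whether the $O(\log k)$ theorem has such a form. Can one write down polynomially many cuts, with an exponent independent of $k$, that contain a witness for every instance? We have not found this question in the literature.

**Our results.** The answer is yes (Theorem 4). One list of $O(mn\log^2n)$ cuts gives the factor $O(\log k)$ for all $k\ge2$ at once. For instances with at most $k$ commodities, $O(k^4m\log^2n)$ cuts suffice. Both lists are found in deterministic polynomial time, and no assumption is made on the spread of the capacities or of the demands.

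There also exists a list of $k^5n(\log n)^{O(1)}$ cuts for at most $k$ commodities (Corollary 5), while $n-1$ cuts can be necessary. For the maximum throughput problem, a union of listed cuts gives a multicut within a factor of $O(\log^2k)$ of the flow (Corollary 6).

Here is an outline of the proof. In [3] the vertices are placed in $\ell_1$ and cut by a hyperplane perpendicular to an axis. We need placements that do not depend on the instance. A natural one maps each vertex to a unit flow from that vertex to a root, which is a point of $\mathbb R^E$. Suppose that coordinate $f$ varies little across the edges of $G$. Then an instance that respects the hyperplane cuts for this coordinate puts little load on the edge $f$. The usual way to build such flows moves each vertex through one representative per distance scale. It loses a factor of $\log n$, for two reasons.

Where the network is thick, many representatives compete for a vertex. A few commodities cannot use much thickness, however. We therefore split off a part of the flow that is merely small on every edge, and use only the rest for the placement.

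Where the network is thin, as along a long narrow strip, each of an unbounded number of scales costs a constant. The main new step removes this cost. We put the representatives on nearly geodesic *wires*, obtained from a sequence of maximum throughput problems, one for each scale. Successive moves along one wire telescope. Only changes of wire have a cost, and they are paid for by growth in thickness.

**Related work.** The Gomory–Hu cuts give the factor $k$, since the commodities can be routed one at a time. Räcke's decompositions [18, 19] give a polynomial list with factor $O(\log n)$. Such lists are now called congestion approximators [20]; see [15, 21] for recent work. To our knowledge, the guarantees for general networks in this line are functions of $n$.

Englert et al. [7] and Charikar et al. [5] obtain $O(\log k)$ when a set of $k$ terminals is given beforehand. Applying this to every terminal set gives $n^{O(k)}$ cuts. Hassin [12] and Chitnis, Kamma, and Krauthgamer [6] study exact analogues of the Gomory–Hu theorem. For fixed $k$, the minimum multicuts of $k$ pairs can take $\Theta(n^k)$ distinct values. Anand et al. [1] approximate the sparsest cut of a given graph within a factor that depends on the number of edges in the optimal cut.

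We use several known ideas. The separation of demand scales is due to Plotkin and Tardos [17]. Random priorities with a random threshold come from Calinescu, Karloff, and Rabani [4], and the telescoping of growth across scales from Fakcharoenphol, Rao, and Talwar [8]. Buying a random sample is a device from rent-or-buy network design [11]. The passage from lengths to capacities follows [19, 2]. Paying only at scales where a set does not look like a line is in the spirit of Jones [14].

## 2 Listed-Cut-Ratio Max-Concurrent-Flow

An instance is *routable with congestion $\gamma$* if its demands can be shipped after the capacities are multiplied by $\gamma$. It *obeys* a list if every listed cut has ratio at least 1. We seek a list such that every instance of at most $k$ commodities that obeys it is routable with congestion $O(\log k)$.

The auxiliary networks below may be disconnected and may have parallel edges. The *connectivity* of two vertices is the least capacity of a cut separating them. Having connectivity at least $\lambda$ is an equivalence relation, whose classes we call *$\lambda$-classes*. A Gomory–Hu tree is a tree on the vertices such that, for all $s,t$, one of the tree edges between $s$ and $t$ defines a minimum $s$–$t$ cut. It can be found in polynomial time [10]. We orient the edges arbitrarily and regard a single-commodity flow as a vector in $\mathbb R^E$.

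Let $T$ be a set of at least two vertices with pairwise connectivity at least $\lambda>0$. Let $o\in T$, and let $K\ge2$ be an integer. Theorem 12 in the appendix gives, in polynomial time, maps $A:V\to\mathbb R^E$ and $B:T\to\mathbb R^E$ and a number $1\le\alpha=O(\log K)$ such that:

1. for each $s\in T$, the vector $A(s)+B(s)$ is a unit flow from $s$ to $o$ (a circulation if $s=o$);
2. for each edge $f$,
$$\sum_{xy\in E}c(xy)\,|A_f(x)-A_f(y)|+K\lambda\max_{s\in T}|B_f(s)|\le\alpha\,c(f).\tag{1}$$

We cut the image of $A$ by hyperplanes.

**Lemma 1** *One can compute a list of at most $\min\{K,|V|\}\cdot|E|$ cuts such that every instance that obeys it, has its terminals in $T$, and has total demand at most $K\lambda$, is routable with congestion $4\alpha$.*

**Proof.** Fix $f$, and let $C(\xi)$ be the capacity of the cut $\{x:A_f(x)\le\xi\}$. The sum in (1) equals $\int C(\xi)\,d\xi$. Also $C(\xi)\ge\lambda$ whenever the cut splits $T$. Hence the values of $A_f$ on $T$ lie in an interval of length $K\eta$, where $\eta=\alpha c(f)/(K\lambda)$.

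Divide this interval into $K$ half-open parts $[\xi,\xi+\eta)$. From each part, list a cut of least capacity. The chosen cuts have total capacity at most $\eta^{-1}\int C$, and fewer than $|V|$ of them are distinct and nontrivial. If $q$ of the $K$ chosen cuts separate $s,t\in T$, then $|A_f(s)-A_f(t)|\le(q+2)\eta$.

Route commodity $i$ by $D_i$ times the unit flow $(A+B)(s_i)-(A+B)(t_i)$. Since the instance obeys the list, the load on $f$ is at most
$$\int C(\xi)\,d\xi+2\eta K\lambda+2K\lambda\max_s|B_f(s)|\le4\alpha c(f).\qquad\blacksquare$$

We shall apply Lemma 1 to all $\lambda$-classes. The next lemma confines each class to its own region.

**Lemma 2** *One can assign to each $\lambda$-class $T$ a vertex set $V_T\supseteq T$ such that the edges leaving $V_T$ have total capacity at most $2\lambda$, and each vertex lies in $O(\log n)$ of these sets. Moreover, if $T\ne T'$, then $T\cap V_{T'}=\emptyset$ or $T'\cap V_T=\emptyset$.*

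**Proof.** In a Gomory–Hu tree, contract the edges whose cuts have capacity at least $\lambda$. The nodes of the resulting tree are the $\lambda$-classes. Starting with the whole tree, we recursively process subtrees that have at most two boundary edges.

If a subtree has at most one boundary edge, let $T$ be a centroid of it. Otherwise, consider the path in the subtree between the two boundary edges, and let $T$ be the node of this path nearest to a centroid. Let $V_T$ be the union of the classes in the subtree. Remove $T$ and recurse on the components.

Each component has at most two boundary edges. A component with more than half of the nodes contains the centroid, and then it has only one boundary edge. So sizes halve every two steps, and the depth is $O(\log n)$. Every edge leaving $V_T$ crosses the cut of a boundary edge, which has capacity less than $\lambda$. Finally, if $T'\neq T$ meets $V_T$, then $V_{T'}$ is formed after $T$ is removed. ∎

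We also need a form of the scaling argument of Plotkin and Tardos [17]. We include a dual proof. *Group $j$* consists of the commodities with demands in $[(4k)^j,(4k)^{j+1})$.

**Lemma 3** *If an instance has at most $k$ commodities and each group is routable with congestion $\gamma$, then the instance is routable with congestion $4\gamma$.*

**Proof.** By duality, an instance is routable with congestion $\gamma$ if and only if $\sum_iD_i\,\mathrm{dist}_\ell(s_i,t_i)\le\gamma\sum_ec(e)\ell(e)$ for all lengths $\ell\ge0$. By continuity, scaling and subdivision of edges, it suffices to prove the required inequality for unit lengths. Let $\delta_i$ be the distance from $s_i$ to $t_i$, and let $E_i$ be the set of edges with both ends within distance $\delta_i$ of $s_i$.

Let $\ell_j$ be the indicator of the edges that lie in $E_i$ for some $i$ in group $j$, but for no $i$ in a group numbered $j+2$ or higher. Then $\sum_j\ell_j\le2$.

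Let $i$ be in group $j$. For each $u=0,\dots,\delta_i-1$, every $s_i$–$t_i$ path has an edge from distance $u$ to distance $u+1$ from $s_i$. These edges lie in $E_i$, and at most $2\delta_{i'}$ of them lie in any $E_{i'}$. Therefore
$$\mathrm{dist}_{\ell_j}(s_i,t_i)\ge\delta_i-2\sum_{i':\,D_{i'}\ge4kD_i}\delta_{i'}.$$
Multiply by $D_i$, sum over $i$, and apply the hypothesis to each group with its lengths $\ell_j$. This gives $2\gamma\sum_e c(e)\ge\frac12\sum_iD_i\delta_i$. ∎

We now define the list $\mathcal L_k$. It starts with the Gomory–Hu cuts of $G$. For each integer $j$ put
$$\mu=(4k)^j,\qquad\lambda=\mu/(8k^2),\qquad K=16k^4.$$
Form a network $H$ from $G$ by deleting the edges of capacity less than $\mu/(2m)$ and contracting those of capacity at least $4k^2\mu$. Skip $j$ if no edge remains. Otherwise apply Lemma 2 to $H$. For each $\lambda$-class $T$ with $|T|\ge2$, form $H_T$ from $H$ by identifying all vertices outside $V_T$ and dropping loops. Add to $\mathcal L_k$ the cuts given by Lemma 1 for $H_T$, $T$, $\lambda$ and $K$, viewed as cuts of $G$.

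An edge of $G$ survives in $H$ for $O(1+\log n/\log k)$ values of $j$. For each of these it occurs in $O(\log n)$ networks $H_T$. Thus
$$|\mathcal L_k|=O\Big(\min\{k^4,n\}\cdot m\log n\cdot\Big(1+\frac{\log n}{\log k}\Big)\Big).\tag{2}$$

**Theorem 4** *For every network and every $k\ge2$, there is a list of $O(k^4m\log^2n)$ cuts such that every instance with at most $k$ commodities has a listed cut of ratio at most $O(\log k)$ times its maximum concurrent flow. A single list of $O(mn\log^2n)$ cuts has this property for all $k\ge2$. The lists can be computed in deterministic polynomial time.*

**Proof.** Scale the demands so that the least ratio on $\mathcal L_k$ is 1. We must route the instance with congestion $O(\log k)$. By Lemma 3 it suffices to route one group $j$. Its total demand is less than $4k^2\mu$. Hence the contracted edges can carry all of it, and it suffices to route the group in $H$. We ignore commodities whose terminals are identified in $H$.

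The Gomory–Hu cuts are obeyed, so every cut separating $s_i$ from $t_i$ has capacity at least $D_i\ge\mu$ in $G$. The deleted edges have total capacity less than $\mu/2$. Thus a cut of $H$ that separates a commodity of the group keeps at least half of its capacity. In particular, $s_i$ and $t_i$ have connectivity at least $D_i/2$ in $H$, and lie in one $\lambda$-class.

Consider the commodities in a class $T$, with their demands halved. They obey the list for $H_T$, and their total demand is at most $2k^2\mu=K\lambda$. Each of them alone is routable in $H_T$ with congestion 1. By this and Lemma 1, they are jointly routable in $H_T$ with congestion $\gamma=\min\{k,O(\log k)\}$.

At most $k$ classes contain commodities. Let $F$ consist of the edges of $H$ that leave the set $V_T$ of any such class. Then $F$ has capacity at most $2k\lambda$. From the flow of each class, discard the paths that use an edge of $F$. The class loses at most $2k\lambda\gamma\le\mu/4$ units, so commodity $i$ keeps at least $D_i/4$.

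The remaining paths stay inside $V_T$, so they are paths of $H$. By the last assertion of Lemma 2, paths of different classes lie in different components of $H-F$. Hence the group is routable in $H$ with congestion $4\gamma$.

The first size bound follows from (2). For the second, merge commodities with the same terminals, so that at most $n^2$ remain. Take the union of the lists $\mathcal L_\kappa$ for $\kappa=2^{2^q}$, $q=0,1,\dots$, up to the first $\kappa\ge n^2$. An instance with at most $k$ commodities is served by some $\kappa\le k^2$. Summing (2) over $q$ gives $O(mn\log^2n)$. The construction uses polynomially many Gomory–Hu trees and linear programs of polynomial size. ∎

**Corollary 5** *For every network and every $k\ge2$, there exists a list of $k^5n(\log n)^{O(1)}$ cuts with the same guarantee for instances of at most $k$ commodities.*

**Proof.** We may assume $k\le n^2$. By the $\ell_\infty^k$ form of the dual program [3], the maximum concurrent flow is the minimum, over $u:V\to\mathbb R^k$, of
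$$\sum_{xy\in E}c(xy)\|u(x)-u(y)\|_\infty\Big/\sum_iD_i\|u(s_i)-u(t_i)\|_\infty .$$
The numerator is a sum of seminorms on $\mathbb R^{nk}$. Jambulapati, Lee, Liu, and Sidford [13] show that any sum of seminorms on $\mathbb R^q$ is approximated everywhere, within a factor of 2, by a nonnegative combination of $q(\log q)^{O(1)}$ of its terms. So a reweighted subgraph with $nk(\log n)^{O(1)}$ edges preserves all these flow values, and all cut capacities, within a factor of 2. Apply Theorem 4 to it. ∎

**Remark.** On expanders the factor $\Omega(\log k)$ is needed even if all cuts are listed [3, 16]. On a path whose capacities increase fast enough, each pair of adjacent vertices needs a different cut, so $n-1$ cuts are necessary.

**Remark.** Theorem 4 also allows optimization over instances. Given a set of commodities, suppose we seek the $k$ of them with the smallest maximum concurrent flow. For each listed cut take the $k$ largest demands crossing it (adding others if fewer cross), and return the choice of least ratio. This is a deterministic $O(\log k)$-approximation.

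## 3 Listed-Multicut Max-Throughput

The *maximum throughput* of $k$ terminal pairs is the largest total flow that can be shipped between them. A *multicut* is a set of edges whose removal separates every pair. The lists of Theorem 4 serve this problem too.

**Corollary 6** *For any $k\ge2$ terminal pairs with maximum throughput $\Phi$, one can find in polynomial time listed cuts of total capacity $O(\log^2k)\,\Phi$ whose union is a multicut.*

**Proof.** Suppose that $q$ pairs are not yet separated, and give them unit demands. Their maximum concurrent flow is at most $\Phi/q$. By Theorem 4, some listed cut separates $p\ge1$ of them and has capacity $O(\log k)\,\Phi p/q$. Choose it and repeat. The fractions $p/q$ sum to at most $1+\ln k$. ∎

Unrestricted multicuts achieve $O(\log k)$ [9]. We do not know whether unions of cuts from a polynomial list do.

## Appendix: Embeddings of Well-Connected Terminals

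We construct the maps $A$ and $B$. We first prove (1) summed over all edges $f$, and then pass to single edges by duality.

Until the last theorem, $G$ is connected and $T$ has pairwise connectivity at least 1. Distances $d$ are measured with unit edge lengths, and $W=\sum_ec(e)$. All implied constants are absolute.

Let $r_i=4^i$, let $\Delta$ be the diameter of $T$, and let $I$ be the largest integer with $r_I\le\lceil\Delta/2\rceil$. Then $\Delta<2r_{I+1}$, and each vertex of $T$ is at distance at least $r_I$ from some other vertex of $T$.

**Wires.** For $i=I,I-1,\dots,0$ we construct a weighted family of simple paths, the *pieces of scale $i$*, that respects the capacities. Each piece has an *anchor* vertex. For some integer $j\ge0$, the piece starts at distance $jr_i$ from its anchor and ends at distance $(j+1)r_i$.

To construct scale $i$, cut each piece of scale $i+1$ into four *quarters*, at its first vertices at distances $(4j+1)r_i$, $(4j+2)r_i$ and $(4j+3)r_i$ from the anchor. The quarters inherit the anchor. There are no quarters when $i=I$. A *fresh path* is any simple path whose ends are at distance $r_i$, and its anchor is its first vertex.

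Assign nonnegative weights to the quarters and fresh paths so as to maximize
$$(\text{total weight of fresh paths})+2\,(\text{total weight of quarters}).\tag{P$_i$}$$
The constraints are the capacities, and that no quarter weighs more than its parent. The paths of positive weight are the pieces of scale $i$. Let $g_i(e)\ge0$ be optimal dual variables for the capacity constraints, and let $\rho_i$ be the distance under the lengths $g_i$.

Consider a fresh piece of scale $h$ and weight $z$. For $u\in(0,z]$, this piece and its descendants of weight at least $u$ form a set closed under taking parents. Each distinct set $P$ obtained in this way is a *wire* of *height* $h(P)=h$. Its weight $w(P)$ is the measure of the values $u$ that produce it.

From now on, each wire has its own copies of its pieces, with weight $w(P)$. This does not change the total weight on any path. For a set $X$ of wires, $w(X)$ is their total weight. A *station of scale $i$* of $P$ is the first vertex of one of its pieces of scale $i$. A station carries the name of its wire.

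**Lemma 7**

(a) *For all $x,y$ we have $d(x,y)<(\rho_i(x,y)+1)r_i$. Each piece of scale $i$ has $g_i$-length at most 2 and diameter less than $3r_i$. These pieces saturate every edge with $g_i(e)>0$.*

(b) $\sum_Pw(P)\,r_{h(P)}\le2W$.

(c) *If $u$ is a station of $P$ of scale $i$, and $i\le i'\le h(P)$, then $P$ has a station of scale $i'$ within $3r_{i'}$ of $u$. The only station of scale $h(P)$ is the anchor.*

(d) *A set of diameter at most $qr_i$ contains at most $q+1$ stations of scale $i$ of any one wire.*

(e) *Each wire $P$ has a walk of length at most $12r_{h(P)}$ through all its stations, its* spine, *whose portion between stations $u,v$ has length at most $12d(u,v)$.*

(f) *For $s\in T$ and $0\le i\le I$, the wires with a station of scale $i$ within $4r_i$ of $s$ have total weight at least $1/18$.*

**Proof.** (a) Dual feasibility gives every fresh path $g_i$-length at least 1. Any simple path can be cut greedily into fresh paths and a remainder whose ends are at distance less than $r_i$. This gives the inequality. The length bound and the saturation are complementary slackness, and the diameter bound follows.

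(b) Let $M_i$ be $r_i$ times the total weight at scale $i$, with $M_{I+1}=0$. Let $z_i$ be the weight of the fresh pieces of scale $i$. Each piece has at least $r_i$ edges, so $M_i\le W$. Keeping all quarters at full weight is feasible in (P$_i$), so $2M_i-r_iz_i\ge2M_{i+1}$. Sum over $i$.

(c) The station $u$ lies on the ancestor of scale $i'$ of its piece. Apply (a).

(d) The distances of these stations from the anchor are distinct multiples of $r_i$.

(e) Mark the ends of the top piece of $P$, and all vertices at which pieces of $P$ were cut into quarters. Order the marks by distance from the anchor, and join consecutive marks by shortest paths. The case $h(P)=0$ is trivial. Otherwise, two consecutive marks are the ends of a quarter of a piece of $P$, say of a piece of scale $i$. Their distance is less than $3r_i=12r_{i-1}$, and their distances from the anchor differ by $r_{i-1}$. Sum, and use the triangle inequality.

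(f) Send a unit flow from $s$ to a vertex of $T$ at distance at least $r_i$. Truncate its paths when they first reach distance $r_i$ from $s$. They become fresh paths, so $\sum c(e)g_i(e)\ge1$, where the sum is over the edges inside the ball of radius $r_i$ around $s$. By (a), the pieces of scale $i$ meeting this ball have weight at least $1/2$, and they start within $4r_i$ of $s$. By (d), at most 9 of them belong to one wire. ∎

**Labels.** Give each wire $P$ an independent exponential clock of rate $w(P)$. The wire and its stations are *bought* if its clock is at most $1/K$. Order the stations by their clocks, breaking ties by a fixed rule. Independently, choose $\beta$ uniformly in $(0,1)$.

A vertex $x$ *sees* a set $Z$ at scale $i$ if $\rho_i(x,Z)\le\beta$. For a fixed $Z$ and an edge $e$, the probability that exactly one end of $e$ sees $Z$ is at most $g_i(e)$.

Call $x$ *active* at scale $i$ if it sees $\{v:d(v,T)\le2r_i\}$. A station $u$ of scale $i$ is a *candidate* for $x$ if $x$ sees the ball of radius $28r_i$ around $u$ at scale $i$. By Lemma 7(a),
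$$\begin{aligned}d(x,T)\le2r_i&\ \Rightarrow\ x\text{ is active}\ \Rightarrow\ d(x,T)<4r_i,\\ d(x,u)\le28r_i&\ \Rightarrow\ u\text{ is a candidate}\ \Rightarrow\ d(x,u)<30r_i.\end{aligned}\tag{3}$$
So an active vertex stays active at higher scales, and by Lemma 7(f) it has a candidate.

For $0\le i\le I$, define the *label* $a_i(x)$ as follows. It is $\bot$ if $x$ is inactive. It is $*$ if $x$ is active and has a bought candidate of scale $i$. Otherwise it is the earliest candidate of scale $i$. Also put $a_{I+1}(x)=o$, and put $a_{-1}(x)=x$ for $x\in T$ and $a_{-1}(x)=\bot$ otherwise. These two extra labels are not regarded as stations.

We record one observation.

(†) *Suppose that $x$ is active at scale $l$, and that a bought wire of height $h$ has a station of scale $l$ within $60r_l$ of $x$. Then $a_{l'}(x)=*$ for $l<l'\le h$, and the anchor of the wire is within $60r_h$ of $x$.*

Indeed, by Lemma 7(c), the wire has a station of scale $l'$ within $60r_l+3r_{l'}\le18r_{l'}$ of $x$.

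**Flows.** For $-1\le i\le I$, *step $i$* of $x$ is a flow determined by the labels $a=a_i(x)$ and $b=a_{i+1}(x)$. Use the first rule that applies, with fixed tie-breaking.

- If $a=\bot$ or $a=b=*$, the flow is zero.
- If $b=*$, it is a shortest path from $a$ to the nearest bought station of scale $i+1$.
- If $a=*$, it is a shortest path to $b$ from the nearest anchor of a bought wire of height $i$.
- If $a$ and $b$ are stations of one wire, it follows the spine from $a$ to $b$.
- Otherwise it is a shortest path from $a$ to $b$.

Note that $b=\bot$ implies $a=\bot$. In the third case, (†) shows that the wire of a bought candidate has height exactly $i$. So the required anchor exists. By (3), Lemma 7(e) and $\Delta<2r_{I+1}$, step $i$ has $\ell_1$ norm $O(r_i)$. Let $A(x)$ be the sum of the steps of $x$.

**Lemma 8** *There are vectors $B(s)$, $s\in T$, such that $A(s)+B(s)$ is a unit flow from $s$ to $o$, and $\mathbb E\sum_f\max_s|B_f(s)|=O(W/K)$.*

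**Proof.** For each height $h$, reserve the following walks:

- the spine of each bought wire of height $h$;
- for each such wire, a shortest path from its anchor to the nearest bought station of scale $h+1$, if there is one within $180r_h$;
- a shortest path for each edge of a maximal spanning forest of the graph on these wires in which two wires are adjacent when their anchors are within $360r_h$.

Their total length is $O(\sum_{P\text{ bought}}r_{h(P)})$. A wire $P$ is bought with probability at most $w(P)/K$. By Lemma 7(b), the expected total length is $O(W/K)$. It suffices to complete the steps of each $s\in T$ to a walk from $s$ to $o$, using each reserved walk at most once.

The vertex $s$ is always active. Its steps leave one gap for each maximal interval of scales $[i,j]$ on which its label is $*$.

Suppose that $l\in[i,j]$ and that a vertex $z$ is within $60r_{l-1}$ of $s$. The bought station of scale $l$ nearest to $z$ is within $60r_{l-1}+30r_l=180r_{l-1}$ of $z$, and so within $60r_l$ of $s$. By (†), its wire has height $h\in[l,j]$, and its anchor is within $60r_h$ of $s$.

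Apply this first with $l=i$ and $z=a_{i-1}(s)$. The station found is the end of step $i-1$. Follow its spine to the anchor. If $h<j$, apply the argument again with $l=h+1$ and $z$ this anchor, moving along the reserved path of the second kind. Eventually we reach the anchor $p$ of a bought wire of height $j$, with $d(p,s)\le60r_j$.

Now $p$ is within $180r_j$ of $a_{j+1}(s)$. Hence so is the anchor at which step $j$ begins. The two anchors are within $360r_j$ of each other, and the forest for height $j$ connects them.

This gap uses only walks of heights in $[i,j]$, each at most once. Different gaps have disjoint intervals. ∎

It remains to bound the variation of $A$. For $0\le i\le I$, call an edge $xy$ *costly at scale $i$* if $a_i(x)\ne a_i(y)$ and the six labels of $x$ and $y$ at scales $i-1,i,i+1$ are not all stations of one wire.

**Lemma 9** *For every edge $xy$, $\|A(x)-A(y)\|_1=O(1+\sum r_i)$, where the sum is over the scales at which $xy$ is costly.*

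**Proof.** Call step $i$ *smooth* if the four labels of $x$ and $y$ at scales $i,i+1$ are stations of one wire. Steps $-1$ and $I$ are not smooth, and step $-1$ contributes $O(1)$. Any other step $i$ that is not smooth contributes $O(r_i)$. It contributes nothing unless the labels differ at scale $i$ or $i+1$, and then the edge is costly at that scale.

A maximal sequence of smooth steps $i,\dots,j-1$ stays on one spine, and its flows telescope. Its contribution is the difference of two spine flows, one between $a_i(x)$ and $a_i(y)$ and one between $a_j(x)$ and $a_j(y)$. By (3) and Lemma 7(e), these have norms $O(r_i)$ and $O(r_j)$. By maximality, each is zero unless the edge is costly at its scale. ∎

We measure thickness by the function
$$\Psi(t)=\ln\frac{1+t}{1+t/K},\qquad\Psi'(t)=\frac{K-1}{(1+t)(K+t)}.$$
It is increasing and concave, with $0\le\Psi\le\ln K$ and $\Psi'(t)\le1/t$. Since $(1+u)^2\exp(-u)\le2$ for $u\ge0$,
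$$\Big(\frac1t+\frac1K\Big)\exp(-t/K)\le76\,\Psi'(t)\qquad\text{for }t\ge1/18.\tag{4}$$

**Lemma 10** *Fix an edge $e=xy$, a scale $i$, and sets of wires $X\subseteq Y$. Suppose that each wire of $X$ has a station of scale $i$ within $28r_i$ of both $x$ and $y$. Suppose that $Y$ contains every wire with a station of scale $i$ within $30r_i$ of $x$ or $y$. Then the probability that $x$ and $y$ are active at scale $i$, that $a_i(x)\ne a_i(y)$, and that the earliest wire of $Y$ is not in $X$, is*
$$O(g_i(e))\cdot\big(\Psi(w(Y))-\Psi(w(X))\big).$$

**Proof.** Let $X'$ consist of all wires with a station of scale $i$ within $28r_i$ of both ends. Then $X\subseteq X'\subseteq Y$, and each wire of $X'$ always supplies a candidate to both ends. We may assume that $x$ can be active. Then $w(X')\ge1/18$, by (3) and Lemma 7(f). Let
$$p=\exp(-w(X')/K)-\exp(-w(Y)/K)$$
be the probability that $Y$ contains a bought wire and $X'$ does not.

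If exactly one label is $*$, then this event occurs, and exactly one end sees the union of the balls around the bought stations of scale $i$. This case has probability at most $g_i(e)\,p$.

Otherwise both labels are stations. The earliest station that is a candidate for either end is then a candidate for exactly one. Let $P$ be its wire, which is not bought. By Lemma 7(d), each wire has at most 62 stations that can play this role.

Suppose that $P\in X'$. Then $P$ is the earliest wire of $X'$, so the clocks determine it, and $X'$ has no bought wire. The minimum of independent exponential clocks is independent of which clock attains it. So this case has probability at most
$$62g_i(e)\Big(p+\exp(-w(Y)/K)\,\frac{w(Y)-w(X)}{w(Y)}\Big).$$

Suppose finally that $P\notin X'$. Order $Y\setminus X'$ as $P_1,P_2,\dots$ by the least threshold at which each supplies a candidate to $x$ or $y$. This order does not depend on the clocks. Put $N_j=w(X')+w(P_1)+\dots+w(P_j)$. If $P=P_j$, then $P_j$ is the earliest wire of $X'\cup\{P_1,\dots,P_j\}$ and is not bought. So this case has probability at most
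$$62g_i(e)\sum_j\frac{w(P_j)}{N_j}\exp(-N_j/K)\le62g_i(e)\int_{w(X')}^{w(Y)}\exp(-t/K)\,\frac{dt}t.$$

Since $p=K^{-1}\int_{w(X')}^{w(Y)}\exp(-t/K)\,dt$, inequality (4) and the concavity of $\Psi$ bound all three cases as claimed. ∎

Take $X=\emptyset$, let $Y$ contain all wires, and add the probability that exactly one end is active. This gives the crude bound
$$\Pr[a_i(x)\ne a_i(y)]=O(g_i(e)\log K).\tag{5}$$

**Lemma 11** $\ \mathbb E\sum_{xy\in E}c(xy)\|A(x)-A(y)\|_1=O(W\log K)$.

**Proof.** An edge with $g_i(e)=0$ is never costly at scale $i$. All other edges are saturated by the pieces of scale $i$. By Lemma 9, it therefore suffices to bound the sum, over all pieces $\pi$, of
$$M(\pi)\sum_{e\in\pi}\Pr[e\text{ is costly at scale }i],\tag{6}$$
where $i$ is the scale of $\pi$ and $M(\pi)=r_iw(\pi)$ is its *mass*.

Call $\pi$ *remote* if all its vertices are at distance at least $4r_i$ from $T$. Call it *regular* if $i\ge1$, its wire has height at least $i+6$, and all its vertices are within $2r_{i-1}$ of $T$. Call it *exceptional* otherwise. Remote pieces contribute nothing, because their vertices are inactive.

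*Exceptional pieces.* We show that their total mass is $O(W)$. Those of scale 0 have mass at most $W$. A wire of height $h$ has at most $r_h/r_i$ pieces of scale $i$. So, by Lemma 7(b), the pieces in the top six scales of their wires have mass at most $12W$.

Any other exceptional piece has one vertex at distance more than $2r_{i-1}$ from $T$, and one at distance less than $4r_i$. It has at least $r_i$ edges. Hence it contains a subpath of $r_{i-1}$ edges, through the former vertex, on which the distance from $T$ lies in $(r_{i-1},7r_i)$. An edge satisfies this condition for at most three values of $i$. The pieces of each scale respect the capacities, so these pieces have mass at most $12W$.

By (5) and Lemma 7(a), the exceptional pieces contribute $O(W\log K)$.

*Regular pieces.* For any piece $\pi$ of scale $i\ge1$ with first vertex $v$, define two sets of wires:

- $X(\pi)$: the wires of height at least $i+1$ with a station of scale $i-1$ within $4r_i$ of $v$;
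- $Y(\pi)$: the wires with a station of scale $i-1$, $i$ or $i+1$ within $128r_i$ of $v$.

Let $\pi$ be regular. Its vertices are active at the scales $l=i-1,i,i+1$. By Lemma 7(a) and (c), each wire of $X(\pi)$ has, at each such scale $l$, a station within $28r_l$ of every vertex of $\pi$. By (3), all candidates of these vertices at these scales belong to wires of $Y(\pi)$.

Suppose that the earliest wire of $Y(\pi)$ lies in $X(\pi)$. If it is bought, the labels in question are all $*$. If it is not, they are all stations of this wire. In both cases no edge of $\pi$ is costly at scale $i$. By Lemma 10 and Lemma 7(a), the quantity (6) is at most a constant times
$$M(\pi)\big(\Psi(w(Y(\pi)))-\Psi(w(X(\pi)))\big).\tag{7}$$

We make these terms telescope. Let $\pi^+$ be the ancestor of $\pi$ of scale $i+5$. Let $Z(\pi)$ consist of the wires of height at least $i+6$ with a station of scale $i-1$, $i$ or $i+1$ within $256r_i=r_{i+4}$ of $v$. This set contains the wire of $\pi$.

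Each wire of $Z(\pi)$ has a station of scale $i+4$ within $3r_{i+5}+r_{i+4}+3r_{i+4}=4r_{i+5}$ of the first vertex of $\pi^+$. Thus $Z(\pi)\subseteq X(\pi^+)$. Let $S(\pi)$ consist of the wires of $Y(\pi)$ of height at most $i+5$. Then $Y(\pi)\subseteq Z(\pi)\cup S(\pi)$, and so
$$\Psi(w(Y(\pi)))\le\Psi(w(X(\pi^+)))+\frac{w(S(\pi))}{w(Z(\pi))}.\tag{8}$$

The pieces with a given ancestor $\pi^+$ have total mass at most $M(\pi^+)$. An ancestor of a regular piece is not remote. Hence, in
$$\sum_{\pi\text{ regular}}M(\pi)\big(\Psi(w(X(\pi^+)))-\Psi(w(X(\pi)))\big),$$
the positive terms with $\pi^+$ regular are absorbed by the negative terms. Those with $\pi^+$ exceptional sum to $O(W\log K)$.

It remains to sum the last term of (8). Fix $i$. A wire $P$ can belong to $S(\pi)$ only if $i-1\le h(P)\le i+5$. It then has $O(1)$ stations of scales $i-1,i,i+1$. Fix one of them, and consider the regular pieces of scale $i$ that start within $128r_i$ of it. For each such piece $\pi$, the set $Z(\pi)$ contains the wires of all of them. By Lemma 7(d), each wire supplies at most 257 of them. So $\sum w(\pi)/w(Z(\pi))\le257$ over these pieces. Consequently,
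$$\sum_{\pi\text{ regular}}M(\pi)\frac{w(S(\pi))}{w(Z(\pi))}=O\Big(\sum_Pw(P)\sum_{i\le h(P)+1}r_i\Big)=O(W),$$
by Lemma 7(b). Thus the terms (7) sum to $O(W\log K)$. ∎

**Theorem 12** *Let $T$ be a set of at least two vertices with pairwise connectivity at least $\lambda>0$ in an undirected capacitated graph. Let $o\in T$ and $K\ge2$. There are maps $A:V\to\mathbb R^E$ and $B:T\to\mathbb R^E$ such that $A(s)+B(s)$ is a unit flow from $s$ to $o$ for every $s\in T$, and (1) holds for every edge with $\alpha=O(\log K)$. For rational data they can be computed in deterministic polynomial time.*

**Proof.** Restrict to the component containing $T$, setting the maps to zero elsewhere, and scale the capacities so that $\lambda=1$. Call $(A,B)$ *admissible* if it satisfies the flow condition, and let $L_f(A,B)$ be the left side of (1). By Lemmas 8 and 11, there is an absolute constant $C$ such that some admissible pair has $\sum_fL_f\le CW\log K$.

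Let $\ell$ be positive integer lengths. Subdivide each edge $f$ into $\ell(f)$ edges of capacity $c(f)$. This preserves connectivities. Take a pair as above in the subdivided graph. Restrict $A$ to the original vertices, and average every vector $A(x)$ and $B(s)$ along each subdivided edge. The result is admissible, and the triangle inequality gives
$$\sum_f\ell(f)L_f\le C\log K\sum_f\ell(f)c(f).\tag{9}$$

The vectors that dominate $(L_f)_f$ for some admissible pair form an upward closed polyhedron. Suppose that it does not contain $(C\log K\cdot c(f))_f$. Then some $\ell\ge0$ strictly separates this point from it. Since $L_f\ge0$, we may increase $\ell$ slightly to positive rationals and scale it to integers. This contradicts (9).

Finally, minimizing $\alpha\ge1$ subject to admissibility and (1) is a linear program of polynomial size. The wires and the random choices serve only to bound its value. ∎
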